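# SOLVABILITY CRITERIA FOR SYMMETRIC VECTOR SET-VALUED QUASI-EQUILIBRIUM PROBLEMS WITH ARBITRARY DOMINATION CONES

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study symmetric vector set-valued quasi-equilibrium problems on compact convex subsets of normed spaces. The constraints are continuous with closed convex values. The objective mappings are lower semicontinuous and natural quasi $C$-convex, with diagonal values in the ordering cone $C$. For an arbitrary domination cone $\Omega$, all such problems are solvable if and only if $-\Omega$ misses the closed convex cone generated by $\Omega\cup C$. We also find the exact criterion for finite-dimensional problems, which is strictly weaker, and a criterion for each fixed dimension, which is exact in the open, convex and semialgebraic cases. For locally based cones in Banach spaces, Benson properly efficient solutions exist under a weaker, scalar form of quasi-convexity. In Banach function spaces over semifinite measures, this condition on the cone is also necessary.

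**Key words:** *symmetric vector set-valued quasi-equilibrium problem, domination cone, efficient solution, proper efficiency, existence theorem*

**Mathematics Subject Classification:** *49J53, 54C60, 90C29, 91B50*

## 1 Introduction

Symmetric quasi-equilibrium problems go back to Noor and Oettli [16], and their vector form to Fu [8]. Farajzadeh [7] proved an existence theorem for weak solutions, and Gong [10] proved one for strong solutions. For single-valued vector equilibrium problems, efficient solutions have been obtained by scalarization [3], and by KKM arguments under additional closedness or generalized monotonicity assumptions [1, 6].

Han, Gong and Huang [12] formulated the set-valued symmetric problem for a general cone $\Omega$. They solved it for three choices of $\Omega$, which give the strong efficient, efficient and weakly efficient solutions. Their theorem on efficient solutions [12, Theorem 3.7] requires $C$-convexity in one variable, natural quasi $C$-concavity in another, and a base for the ordering cone $C$.

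These results are sufficient conditions for particular cones. They do not say which $\Omega$ make the problem solvable. A general $\Omega$ is not open, so solution sets need not be closed. It is not convex either, so it need not lie in a half-space.

In this paper we answer that question, under the compactness, continuity, diagonal and quasi-convexity conditions of Section 2. These conditions are weaker than those of [12]. Let $\Omega_n=\Omega+\dots+\Omega+C$, with $n$ copies of $\Omega$. Our main result, Theorem 3.4, shows that

$$\text{all problems are solvable}\iff(-\Omega)\cap\operatorname{cl}\bigcup_n\Omega_n=\emptyset,$$

$$\text{all finite-dimensional problems are solvable}\iff(-\Omega)\cap\bigcup_n\operatorname{cl}\Omega_n=\emptyset.$$

In dimension at most $n$, the condition $(-\Omega)\cap\operatorname{cl}\Omega_n=\emptyset$ is sufficient. It is also necessary if $\Omega$ is open or convex, or if $\Omega$ and $C$ are semialgebraic. To our knowledge these criteria are new.

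The choice $\Omega=C\setminus\{0\}$ removes both the base and the concavity from [12, Theorem 3.7]. We then strengthen its conclusion to Benson proper efficiency for *locally based* cones in Banach spaces, under a still weaker convexity assumption. This class contains all cones with a base and the positive cones of all $L^p$ spaces with $1\le p<\infty$ over semifinite measures.

Several ideas are borrowed. Lemma 2.6 is a version of the theorem of Shafer and Sonnenschein [18], and removing concavity alone is a routine use of it. Carathéodory's theorem and cycles on a simplex were used to find dimension thresholds for voting rules with open preferences by Greenberg [11], Schofield [17] and Strnad [19]. These are the closest precedents for our finite-dimensional criterion. Enlarging a cone to an open one is in the spirit of Henig [13]. For continuous single-valued mappings the range is separable, so a base can be avoided by the classical Krein–Rutman construction of a strictly positive functional. We claim no novelty for that case. The reduction is not available for set-valued mappings, and Theorem 3.10 shows that nonseparability can destroy existence under scalar quasi-convexity.

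Section 2 fixes the setting and collects the tools. Section 3 proves the existence theorems and their converses. Section 4 applies them to voting-type rules with ties, trade-off bounds in $L^p$, and Banach function spaces.

## 2 Preliminaries

Let $X,Y,Z$ be real normed spaces, let $E\subseteq X$ and $D\subseteq Y$ be nonempty compact convex sets, and let $C\subseteq Z$ be a closed convex pointed cone. Put $W=E\times D$ and write its points as $w=(x,y)$. We denote by $K^*$ the dual cone of a cone $K$, and by $Z_0^\perp\subseteq Z^*$ the annihilator of a subspace $Z_0$.

A *problem* consists of $E$, $D$ and mappings with nonempty values
$$S:W\to2^E,\quad H:W\to2^D,\quad F:W\times E\times E\to2^Z,\quad G:W\times D\times D\to2^Z.$$
Its *dimension* is the supremum of the affine dimensions of the sets $S(w)$ and $H(w)$. In statements about "every problem", $Z$ and $C$ are fixed, while $X$, $Y$ and the data of the problem vary. Set
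$$\Phi(w,\alpha)=F(x,y,\alpha,x),\qquad \Psi(w,\xi)=G(x,y,\xi,y),$$
$$A_F(w)=\bigcup_{\alpha\in S(w)}\Phi(w,\alpha),\qquad A_G(w)=\bigcup_{\xi\in H(w)}\Psi(w,\xi).$$
A point $w$ is *feasible* if $x\in S(w)$ and $y\in H(w)$. A *domination cone* is any nonempty set $\Omega\subseteq Z$ with $t\Omega\subseteq\Omega$ for all $t>0$.

**Definition 2.1.** A feasible point $w$ is

(i) an *$\Omega$-solution* [12] if $(A_F(w)\cup A_G(w))\cap(-\Omega)=\emptyset$. The choices $\Omega=Z\setminus(-C)$, $C\setminus\{0\}$ and $\operatorname{int}C$ give the *strong efficient*, *efficient* and *weakly efficient* solutions;

(ii) a *Benson properly efficient solution* (cf. [2]) if $\operatorname{cl}\operatorname{cone}(A+C)\cap(-C)=\{0\}$ for $A=A_F(w)$ and for $A=A_G(w)$.

Every Benson properly efficient solution is efficient.

**Definition 2.2.** A set-valued mapping $M$ from a convex set into $Z$ is

(i) *natural quasi $C$-convex* [12] if, for all $\alpha_1,\alpha_2$ and $t\in[0,1]$, some $\lambda\in[0,1]$ satisfies
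$$\lambda M(\alpha_1)+(1-\lambda)M(\alpha_2)\subseteq M(t\alpha_1+(1-t)\alpha_2)+C;$$

(ii) *$C$-convex* if one can always take $\lambda=t$ in (i);

(iii) *scalarly quasi $C$-convex* (cf. [14]) if $\alpha\mapsto\inf\nu(M(\alpha))$ is quasi-convex for every $\nu\in C^*$.

Clearly (ii) implies (i), and (i) implies (iii). We use the following conditions.

**(A1)** $S$ and $H$ are continuous and have closed convex values.

**(A2)** $\Phi$ and $\Psi$ are lower semicontinuous (l.s.c.), and $\Phi(w,x)\cup\Psi(w,y)\subseteq C$ for all $w=(x,y)$.

**(A3)** $\Phi(w,\cdot)$ and $\Psi(w,\cdot)$ are scalarly quasi $C$-convex for all $w$.

**(A4)** $\Phi(w,\cdot)$ and $\Psi(w,\cdot)$ are natural quasi $C$-convex for all $w$.

A problem is *affine* if $D$ is a point, $S\equiv E$, $H\equiv D$, $G\equiv\{0\}$ and
$$F(x,y,\alpha,\beta)=T(x)(\alpha-\beta)+C,$$
where each $T(x):X\to Z$ is bounded and linear, and $(x,d)\mapsto T(x)d$ is continuous on $E\times(E-E)$.

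**Remark 2.3.** The hypotheses of each of Theorems 3.3, 3.7 and 3.8 of [12] imply (A1)–(A4). Affine problems satisfy (A1)–(A4). They also satisfy conditions (i)–(iv) of [12, Theorem 3.7], including concavity.

**Lemma 2.4** ([5, 9])**.** *A set-valued self-mapping of a nonempty compact convex subset of a normed space has a fixed point if its graph is closed and its values are nonempty and convex.*

**Lemma 2.5** ([15])**.** *Let $M$ be an l.s.c. mapping with nonempty values from a metric space into a Banach space. Then a continuous selection of $\operatorname{cl}\operatorname{co}M$ passes through each point of the graph of $M$.*

For $P\subseteq W\times E$, write $P(w)=\{\alpha:(w,\alpha)\in P\}$, and similarly for subsets of $W\times D$.

**Lemma 2.6** (cf. [18])**.** *Assume (A1). Let $P\subseteq W\times E$ and $Q\subseteq W\times D$ be relatively open, and suppose that*
$$x\notin\operatorname{co}(P(w)\cap S(w)),\qquad y\notin\operatorname{co}(Q(w)\cap H(w))$$
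*for every $w=(x,y)$. Then some feasible $w_0$ satisfies $P(w_0)\cap S(w_0)=\emptyset$ and $Q(w_0)\cap H(w_0)=\emptyset$.*

*Proof.* Let $U=\{w:P(w)\cap S(w)\ne\emptyset\}$. Since $P$ is open and $S$ is l.s.c., each point of $U$ has an open neighborhood $U'$ and an associated closed ball $B'\subseteq X$ such that
$$\emptyset\ne S(w)\cap B'\subseteq P(w)\qquad(w\in U').$$
In particular, $U$ is open. Take a locally finite partition of unity $(\pi_i)$ on $U$ subordinate to these neighborhoods, with corresponding balls $B_i$. Define
$$\tilde S(w)=\sum_{\pi_i(w)>0}\pi_i(w)\,(S(w)\cap B_i)\quad(w\in U),\qquad \tilde S(w)=S(w)\quad(w\notin U).$$
Each $\tilde S(w)$ is a nonempty convex subset of $S(w)$.

We check that $\tilde S$ has closed graph. Let $w_j\to w$, $s_j\in\tilde S(w_j)$ and $s_j\to s$. If $w\notin U$, then $s\in S(w)=\tilde S(w)$, because $S$ has closed graph. If $w\in U$, only finitely many indices occur in the representations of $s_j$ for large $j$. Terms with $\pi_i(w)=0$ tend to zero. For the other indices, the points chosen in $S(w_j)\cap B_i$ converge along a subsequence to points of $S(w)\cap B_i$. Hence $s\in\tilde S(w)$.

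Construct $\tilde H$ in the same way. By Lemma 2.4, $\tilde S\times\tilde H$ has a fixed point $w_0=(x_0,y_0)$, which is feasible. If $w_0\in U$, then $x_0\in\operatorname{co}(P(w_0)\cap S(w_0))$, contrary to the hypothesis. The same argument applies to $Q$. □

For $\nu\in C^*$, put
$$\varphi_\nu(w,\alpha)=\inf\nu(\Phi(w,\alpha))\in[-\infty,\infty),\qquad O_\nu=\{(w,\alpha):\varphi_\nu(w,\alpha)<0\}.$$
Under (A2), $\varphi_\nu$ is upper semicontinuous, $O_\nu$ is open, and $\varphi_\nu(w,x)\ge0$.

**Lemma 2.7.** *Assume (A2) and (A3). If $w=(x,y)$, $x\in\operatorname{co}\{\alpha_0,\dots,\alpha_k\}$ and $z_i\in\operatorname{cl}\operatorname{co}\Phi(w,\alpha_i)$, then $\operatorname{co}\{z_0,\dots,z_k\}$ meets $C$. The same holds for $\Psi$.*

*Proof.* Otherwise, strict separation gives $\nu\in C^*$ with $\nu(z_i)<0$ for all $i$. Then $\varphi_\nu(w,\alpha_i)<0$ for all $i$. Quasi-convexity gives $\varphi_\nu(w,x)<0$, a contradiction. □

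## 3 Existence Theorems

Let $\Omega$ be a domination cone, and put
$$\Omega_n=\underbrace{\Omega+\dots+\Omega}_{n}+C\quad(1\le n<\infty),\qquad \Omega_\infty=\bigcup_n\Omega_n.$$
Splitting a summand into halves shows that $\Omega_n\subseteq\Omega_{n+1}$. Also $C\subseteq\operatorname{cl}\Omega_1$, because $0\in\operatorname{cl}\Omega$. The set $\operatorname{cl}\Omega_\infty$ is the closed convex cone generated by $\Omega\cup C$. For $1\le n\le\infty$, consider the condition
$$(-\Omega)\cap\operatorname{cl}\Omega_n=\emptyset.\tag{$R_n$}$$

We first prove sufficiency.

**Theorem 3.1.** *Let a problem of dimension at most $n$, where $1\le n<\infty$, satisfy (A1)–(A3). Then some feasible $w_0$ satisfies*
$$d(z,\Omega_n)\le n\,d(z,-\Omega)\qquad\text{for all }z\in A_F(w_0)\cup A_G(w_0).\tag{3.1}$$
*If $(R_n)$ holds, then $w_0$ is an $\Omega$-solution.*

*Proof.* The set
$$\Lambda=\{z:d(z,\Omega_n)>n\,d(z,-\Omega)\}$$
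is open and invariant under positive scaling. We claim that $z_0+\dots+z_k\notin C$ whenever $0\le k\le n$ and all $z_i\in\Lambda$.

Suppose that the sum equals $c\in C$. Number the terms so that $z_0$ maximizes $d(z_i,-\Omega)$. For any $\omega_1,\dots,\omega_k\in\Omega$, the point $c+\sum_{i=1}^k\omega_i$ lies in $\operatorname{cl}\Omega_n$, and it differs from $z_0$ by $\sum_{i=1}^k(z_i+\omega_i)$. Therefore
$$d(z_0,\Omega_n)\le\sum_{i=1}^kd(z_i,-\Omega)\le n\,d(z_0,-\Omega).$$
This contradicts $z_0\in\Lambda$ and proves the claim.

By (A2), the set $P=\{(w,\alpha):\Phi(w,\alpha)\cap\Lambda\ne\emptyset\}$ is open. Suppose that $x\in\operatorname{co}(P(w)\cap S(w))$. By Carathéodory's theorem, $x$ lies in the convex hull of at most $n+1$ points $\alpha_i\in P(w)$. Choose $z_i\in\Phi(w,\alpha_i)\cap\Lambda$. Lemma 2.7 gives a convex combination $\sum t_iz_i\in C$. After deleting the terms with $t_i=0$, this contradicts the claim.

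Define $Q$ from $\Psi$ in the same way. Lemma 2.6 gives (3.1). By (3.1), any $z\in A_F(w_0)\cup A_G(w_0)$ lying in $-\Omega$ also lies in $\operatorname{cl}\Omega_n$, which $(R_n)$ excludes. □

In arbitrary dimension there may be no continuous linear functional that is positive on $\Omega$. We therefore add the infima $\varphi_\nu$ instead of adding the functionals $\nu$.

**Theorem 3.2.** *If $(R_\infty)$ holds, then every problem satisfying (A1), (A2) and (A4) has an $\Omega$-solution.*

*Proof.* Let $K=\operatorname{cl}\Omega_\infty$, so that $K^*\subseteq C^*$. Since $W\times E$ is second countable, there are $\nu_1,\nu_2,\ldots\in K^*$ with
$$\bigcup_kO_{\nu_k}=\bigcup_{\nu\in K^*}O_\nu.\tag{3.2}$$
Each $\varphi_{\nu_k}$ is bounded above on the compact set $W\times E$. After positive rescaling, we may assume that $\varphi_{\nu_k}\le2^{-k}$. Define
$$\varphi=\sum_k\varphi_{\nu_k}=1-\sum_k(2^{-k}-\varphi_{\nu_k}).$$
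The last series has nonnegative lower semicontinuous terms. Thus $\varphi$ is well defined in $[-\infty,1]$ and upper semicontinuous, so $P=\{\varphi<0\}$ is open. Moreover, $x\notin P(w)$.

Given $w,\alpha_1,\alpha_2$ and $t$, condition (A4) supplies a single $\lambda\in[0,1]$ such that
$$\varphi_\nu(w,t\alpha_1+(1-t)\alpha_2)\le\lambda\varphi_\nu(w,\alpha_1)+(1-\lambda)\varphi_\nu(w,\alpha_2)\qquad\text{for all }\nu\in C^*,$$
where $0\cdot(-\infty)=0$. Summing gives the same inequality for $\varphi$. Hence $P(w)$ is convex. Construct $Q$ from $\Psi$ in the same way, and take $w_0$ from Lemma 2.6.

Suppose that $\alpha\in S(w_0)$ and $z\in\Phi(w_0,\alpha)\cap(-\Omega)$. Since $-z\in K$, we have $\varphi_{\nu_k}(w_0,\alpha)\le\nu_k(z)\le0$ for every $k$. By $(R_\infty)$, $z\notin K$, so $\nu(z)<0$ for some $\nu\in K^*$. Then (3.2) gives $\varphi_{\nu_k}(w_0,\alpha)<0$ for some $k$. Thus $\alpha\in P(w_0)\cap S(w_0)$, a contradiction. The same argument applies to $\Psi$. □

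The converses rest on one construction.

**Lemma 3.3.** *Let $u:[0,1]\to Z$ be continuous with $u(0)\in-\Omega$. Let $(0,1]=\bigcup_{k\in J}I_k$, where $J=\{1\}$ or $J=\{1,2,\dots\}$. For each $k\in J$, let $v_{k,1},\dots,v_{k,m_k}:(0,1]\to Z$ be continuous. Assume that, for $t\in I_k$, the vectors $v_{k,i}(t)$ lie in $\Omega_1\cup\{0\}$, are not all zero, and have sum $u(t)$. Then some affine problem of dimension $1+\sum_{k\in J}(m_k-1)$ has no $\Omega$-solution.*

*Proof.* Give $\mathbb R^{m_k}$ the $\ell^1$ norm. Denote its unit vectors by $e_i$ and their convex hull by $\Delta_k$. For $t>0$, define a linear map $L_k(t):\mathbb R^{m_k}\to Z$ by
$$L_k(t)e_i=\frac{i}{m_k}\sum_{j=1}^{m_k}v_{k,j}(t)-\sum_{j=1}^{i}v_{k,j}(t)\qquad(1\le i\le m_k).$$
Since $L_k(t)e_{m_k}=0$, we have, with indices modulo $m_k$,
$$L_k(t)(e_i-e_{i-1})=\frac{u(t)}{m_k}-v_{k,i}(t)\qquad(t\in I_k).\tag{3.3}$$
Put $\rho_k(t)=t/(1+\|L_k(t)\|)$, $M_k(t)=\rho_k(t)L_k(t)$ and $M_k(0)=0$. Then $\|M_k(t)\|\le t$, and $M_k$ is continuous on $[0,1]$.

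Let $X$ be the $\ell^1$-sum of $\mathbb R$ and the spaces $\mathbb R^{m_k}$. The set
$$E=[0,1]\times\prod_{k\in J}2^{-k}\Delta_k$$
is compact and convex, and has the stated dimension. For $x=(t,p)\in E$, define
$$T(x)(\tau,q)=\tau u(t)+\sum_{k\in J}M_k(t)q_k.$$
The series converges uniformly on $E\times(E-E)$, so $T$ defines an affine problem.

Fix $x=(t,p)$. If $t=0$, then $\alpha=(1,p)$ gives $T(x)(\alpha-x)=u(0)\in-\Omega$.

If $t\in I_k$, choose $i$ with $p_{k,i}>0$, and let $r\in\{1,\dots,m_k\}$ be least with $v_{k,i+r}(t)\ne0$. Let $d\in X$ have first coordinate $-\rho_k(t)r/m_k$, $k$-th block $e_{i+r}-e_i$, and all other blocks zero. Then $\alpha=x+\varepsilon d\in E$ for small $\varepsilon>0$. Telescoping (3.3) gives
$$T(x)(\alpha-x)=-\varepsilon\rho_k(t)v_{k,i+r}(t)\in-\Omega-C.$$
In both cases $T(x)(\alpha-x)+C$ meets $-\Omega$, so $x$ does not give a solution. □

We can now prove the main result.

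**Theorem 3.4.** *Let $\Omega$ be a domination cone.*

(a) *Every problem satisfying (A1), (A2) and (A4) has an $\Omega$-solution if and only if $(R_\infty)$ holds.*

(b) *Every problem of finite dimension satisfying (A1)–(A3) has an $\Omega$-solution if and only if $(R_n)$ holds for all finite $n$. If $(R_n)$ fails, there is an unsolvable problem of dimension at most $2n$.*

(c) *Let $1\le n<\infty$. Suppose that $\Omega$ is open, or that $\Omega$ is convex, or that $Z=\mathbb R^m$ and $\Omega$ and $C$ are semialgebraic. Then every problem of dimension at most $n$ satisfying (A1)–(A3) has an $\Omega$-solution if and only if $(R_n)$ holds.*

*In each case, when the criterion fails, the unsolvable problem can be chosen affine.*

*Proof.* Sufficiency follows from Theorems 3.1 and 3.2. If $0\in\Omega_1$, then $C$ meets $-\Omega$, and an affine problem on a single point is unsolvable. We may therefore assume that $0\notin\Omega_1$.

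Suppose that $(R_n)$ fails, where $1\le n\le\infty$. Choose $z_0\in-\Omega$ and
$$u_k=\sum_{i=1}^{n_k}\omega_{k,i}\longrightarrow z_0,\qquad\omega_{k,i}\in\Omega_1,$$
with $n_k=n$ when $n$ is finite. Let $\chi_k:(0,1]\to[0,1]$ be affine on each interval $[1/(j+1),1/j]$, with $\chi_k(1/j)=\delta_{jk}$. Put $u(t)=\sum_k\chi_k(t)u_k$ for $t>0$, and $u(0)=z_0$. Then $u$ is continuous.

(a) Apply Lemma 3.3 with $I_k=[1/(k+1),1/k]$. For the $k$-th list, take the $n_k+n_{k+1}$ mappings $\chi_k\omega_{k,i}$ and $\chi_{k+1}\omega_{k+1,i}$.

(b) Apply Lemma 3.3 with $J=\{1\}$ and the $2n$ mappings
$$\sum_{k\text{ odd}}\chi_k\,\omega_{k,i},\qquad\sum_{k\text{ even}}\chi_k\,\omega_{k,i}\qquad(1\le i\le n).$$
At each $t$, each sum has at most one nonzero term, and the sums are not all zero. The resulting dimension is $2n$.

(c) Again take $J=\{1\}$. If $\Omega$ is convex, then $\Omega_n=\Omega_1$ is convex. The single mapping $v_{1,1}=u$ gives an unsolvable problem of dimension one.

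In the other two cases we choose a new path $u$. If $\Omega$ is open, then $-\Omega$ meets $\Omega_n$ itself. We can use $n$ constant mappings and their constant sum.

In the semialgebraic case, the set
$$\Big\{(t,v_1,\dots,v_n)\in(0,1]\times(\Omega_1)^n:\ \Big|\sum_iv_i-z_0\Big|<t\Big\},$$
where $|\cdot|$ is the Euclidean norm, is semialgebraic and has a nonempty fiber over each $t$. Such a set has a semialgebraic selection, and a semialgebraic mapping on $(0,1]$ is continuous on some $(0,t_0]$; see [4, Chapters 3 and 6]. Rescaling $t$ gives $n$ continuous mappings from $(0,1]$ into $\Omega_1$ whose sum tends to $z_0$ as $t\to0$. Lemma 3.3 applies. □

**Corollary 3.5.** *For every closed convex pointed cone $C$, conditions (A1), (A2) and (A4) imply that an efficient solution exists.*

*Proof.* If $C\ne\{0\}$, take $\Omega=C\setminus\{0\}$. Then $\operatorname{cl}\Omega_\infty=C$, and $(R_\infty)$ is pointedness. If $C=\{0\}$, every feasible point is efficient, and Lemma 2.4 provides one. □

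**Remark 3.6.** Corollary 3.5 contains Theorems 3.7 and 3.8 of [12]. Concavity is also unnecessary in [12, Theorem 3.3]. Indeed, the proper quasi-$C$-convexity assumed there makes the sections of the open set $P=\{(w,\alpha):\Phi(w,\alpha)\not\subseteq C\}$ convex, and likewise for $\Psi$, so Lemma 2.6 applies.

The criteria in (a) and (b) are different.

**Example 3.7.** Let $Z=\ell^2$, with basis $e_0,e_1,\dots$, and let $C=\{0\}$. Let $\Omega$ consist of the positive multiples of $-e_0$ and of $e_0+e_k$, $k\ge1$. Every $z\in\operatorname{cl}\Omega_n$ satisfies
$$z_k\ge0\quad(k\ge1),\qquad z_0\le\sqrt n\,\Big(\sum_{k\ge1}z_k^2\Big)^{1/2}.$$
Hence $(R_n)$ holds for every finite $n$. However, $N^{-1}\sum_{k=1}^N(e_0+e_k)\to e_0\in-\Omega$, so $(R_\infty)$ fails.

We next ask whether (A4) can be weakened to (A3) in Corollary 3.5, and whether the solution can be made properly efficient. Both answers depend on the cone.

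**Definition 3.8.** The cone $C$ is *locally based* if, for each separable subspace $Z_0\subseteq Z$, there is $\nu_0\in C^*$ with the following property: every $c\in C\setminus\{0\}$ satisfies $\nu(c)>0$ for some $\nu\in\{\nu_0\}\cup(C^*\cap Z_0^\perp)$.

A cone with a base has a strictly positive continuous functional, so it is locally based.

**Theorem 3.9.** *Let $Z$ be a Banach space and let $C$ be locally based. Then every problem satisfying (A1)–(A3) has a Benson properly efficient solution.*

*Proof.* We first show that each $\nu\in C^*$ has an associated separable subspace $Z(\nu)$ such that
$$(w,\alpha)\in O_\nu\ \Longrightarrow\ \nu(z)<0\ \text{ for some }z\in Z(\nu)\cap\operatorname{cl}\operatorname{co}\Phi(w,\alpha).\tag{3.4}$$
By Lemma 2.5, $O_\nu$ is covered by the open sets $\{\nu\circ f<0\}$, where $f$ runs over the continuous selections of $\operatorname{cl}\operatorname{co}\Phi$. Countably many of these sets suffice. Let $Z(\nu)$ be the span of the compact ranges of the corresponding selections.

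Put $U_\nu=\{w:O_\nu(w)\cap S(w)\ne\emptyset\}$. This set is open, and $w\notin U_\nu$ exactly when $\nu\ge0$ on $A_F(w)$. Fix a countable base for the topology of $W$. Call a basic set $V$ *good* if, for every separable subspace $Z'$, some $\nu\in C^*\cap(Z')^\perp$ satisfies $V\subseteq U_\nu$.

For each basic set $V$ that is not good, choose a separable subspace $Z_V$ witnessing this. Let $Z_0$ be the span of all the $Z_V$. It is separable, so Definition 3.8 provides $\nu_0$. List the good sets as $V_1,V_2,\dots$, where the list may be finite or empty. Choose $\nu_k\in C^*$ recursively so that
$$V_k\subseteq U_{\nu_k},\qquad \nu_k=0\ \text{ on }Z(\nu_0)+\dots+Z(\nu_{k-1}).\tag{3.5}$$

Let $P=\bigcup_{k\ge0}O_{\nu_k}$. We claim that $x\notin\operatorname{co}P(w)$. Otherwise, $x$ lies in the convex hull of finitely many $\alpha_i$ with $(w,\alpha_i)\in O_{\nu_{k_i}}$. Choose $z_i\in Z(\nu_{k_i})$ by (3.4). Lemma 2.7 gives a convex combination $\sum t_iz_i\in C$. Let $k=\max\{k_i:t_i>0\}$. By (3.5),
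$$0\le\nu_k\Big(\sum_it_iz_i\Big)=\sum_{i:\,k_i=k}t_i\nu_k(z_i)<0,$$
a contradiction.

Repeat the whole construction for $\Psi$ to obtain $Q$, and take $w_0$ from Lemma 2.6. Then $w_0\notin U_{\nu_k}$ for all $k\ge0$. In particular, $w_0$ lies in no good set.

Let $\nu\in C^*\cap Z_0^\perp$. If $w_0\in U_\nu$, choose a basic set $V$ with $w_0\in V\subseteq U_\nu$. This set is not good, yet $\nu$ vanishes on $Z_V$, contrary to the choice of $Z_V$. Hence $w_0\notin U_\nu$.

Thus every $\nu\in\{\nu_0\}\cup(C^*\cap Z_0^\perp)$ is nonnegative on $\operatorname{cl}\operatorname{cone}(A_F(w_0)+C)$. By Definition 3.8, this cone contains no nonzero element of $-C$. The same argument applies to $A_G(w_0)$. □

Some assumption on the cone is needed in Theorem 3.9.

**Theorem 3.10.** *Suppose that there are $e\in C$ and an uncountable family $(c_\gamma)_{\gamma\in\Gamma}$ in $C\setminus\{0\}$ such that $e-\sum_{\gamma\in J}c_\gamma\in C$ for every finite $J\subseteq\Gamma$. Then:*

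(a) *some problem satisfying (A1) and (A2), with $\Phi(w,\cdot)$ and $\Psi(w,\cdot)$ both $C$-convex, has no Benson properly efficient solution;*

(b) *some problem satisfying (A1)–(A3) has no efficient solution.*

*Proof.* Passing to a subfamily of cardinality $\aleph_1$, assume that $\Gamma\subseteq[0,1]$. Let $E$ be the set of Borel probability measures on $[0,1]$, with the weak* topology. The map $x\mapsto(2^{-j}\int s^j\,dx(s))_{j\ge0}$ identifies $E$ affinely and homeomorphically with a compact convex subset of $\ell^1$. Let $D$ be a point, $S\equiv E$, $H\equiv D$ and $G\equiv\{0\}$.

For $\gamma\in\Gamma$ and $k\ge1$, put
$$h_{\gamma,k}(s)=\max\{0,1-k|s-\gamma|\},\qquad r_{\gamma,k}(x)=\frac1k+\int h_{\gamma,k}\,dx.$$
The functions $r_{\gamma,k}$ are continuous, take values in $(0,2]$, and decrease to $x(\{\gamma\})$ as $k\to\infty$. Define
$$a_\gamma(x,\alpha)=\frac12\sum_{k\ge1}\Big(1-\frac{r_{\gamma,k+1}(x)}{r_{\gamma,k}(x)}\Big)\int h_{\gamma,k}\,d\alpha\in[0,\infty].$$
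This function is jointly lower semicontinuous and affine in $\alpha$. Moreover,
$$a_\gamma(x,x)\le\frac12\sum_k\big(r_{\gamma,k}(x)-r_{\gamma,k+1}(x)\big)\le1.\tag{3.6}$$
If $x(\{\gamma\})=0$, the positive ratios $r_{\gamma,k+1}(x)/r_{\gamma,k}(x)$ have product zero. Consequently $a_\gamma(x,\delta_\gamma)=\infty$, where $\delta_\gamma$ is the Dirac measure.

Define
$$\Phi_0(x,\alpha)=\Big\{e-\sum_{\gamma\in J}t_\gamma c_\gamma:\ J\subseteq\Gamma\text{ finite},\ 0<t_\gamma<a_\gamma(x,\alpha)\Big\},$$
allowing $J=\emptyset$, and put $\Phi_1=\operatorname{cl}\operatorname{cone}\Phi_0$. Each element of $\Phi_0(x,\alpha)$ remains in $\Phi_0$ on a neighborhood of $(x,\alpha)$. Hence $\Phi_0$ and $\Phi_1$ are l.s.c. By (3.6), their diagonal values lie in $C$.

Since each $a_\gamma(x,\cdot)$ is nonnegative and affine, $\Phi_0(x,\cdot)$ is $C$-convex. For $\nu\in C^*$, the function $\inf\nu(\Phi_1(x,\cdot))$ equals $-\infty$ on the convex set $\{\alpha:\inf\nu(\Phi_0(x,\alpha))<0\}$, and equals zero elsewhere. So $\Phi_1(x,\cdot)$ is scalarly quasi $C$-convex.

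Every $x\in E$ has only countably many atoms, so $x(\{\gamma\})=0$ for some $\gamma\in\Gamma$. Then $e-tc_\gamma\in\Phi_0(x,\delta_\gamma)$ for all $t>0$. Dividing by $t$ and letting $t\to\infty$ gives $-c_\gamma\in\Phi_1(x,\delta_\gamma)$. Thus $F(x,y,\alpha,\beta)=\Phi_0(\beta,\alpha)$ proves (a), and $F(x,y,\alpha,\beta)=\Phi_1(\beta,\alpha)$ proves (b). □

**Remark 3.11.** We do not claim that the dimension $2n$ in Theorem 3.4(b) is optimal, or that being locally based is necessary in every Banach space. Theorem 4.3 proves necessity for function spaces.

## 4 Applications

We now apply the criteria to two families of domination cones that are in general nonconvex, and then identify the locally based cones of function spaces.

### 4.1 Voting-type rules with ties

Let $Z=\mathbb R^m$ and $C=\mathbb R^m_+$. Fix integers $a\ge1$ and $b\ge0$ with $a+b\le m$. Let $\Omega(a,b)$ be the set of vectors with at least $a$ positive and at most $b$ negative coordinates. At an $\Omega(a,b)$-solution, no admissible deviation improves at least $a$ criteria while worsening at most $b$. In general this cone is not open, closed or convex.

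**Theorem 4.1.** *Let $1\le n<\infty$. Every problem of dimension at most $n$ satisfying (A1)–(A3) has an $\Omega(a,b)$-solution if and only if $a>nb$.*

*Proof.* The cone $\Omega=\Omega(a,b)$ is semialgebraic, so Theorem 3.4(c) applies. Vectors in $\operatorname{cl}\Omega_n$ have at most $nb$ negative coordinates, while vectors in $-\Omega$ have at least $a$. Thus $a>nb$ implies $(R_n)$.

If $a\le nb$, partition $\{1,\dots,a\}$ into possibly empty sets $J_1,\dots,J_n$, each of size at most $b$. For $\varepsilon>0$, the vectors $-\mathbf 1_{J_i}+\varepsilon\mathbf 1_{\{1,\dots,m\}\setminus J_i}$ belong to $\Omega$. As $\varepsilon\to0$, their sum tends to $-\mathbf 1_{\{1,\dots,a\}}\in-\Omega$. Hence $(R_n)$ fails. □

The case $(a,b)=(1,0)$ is Pareto efficiency. For $b=m-a$, the inequality becomes Greenberg's threshold $a>nm/(n+1)$ [11].

### 4.2 Trade-off bounds in $L^p$

**Theorem 4.2.** *Let $Z$ be an infinite-dimensional $L^p$ space, where $1<p<\infty$, and let $C$ be its positive cone. Every problem of dimension at most $n$, where $1\le n<\infty$, satisfying (A1)–(A3) has a feasible point $w_0$ with*
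$$\|z^-\|\le n^{1-1/p}\|z^+\|\qquad\text{for all }z\in A_F(w_0)\cup A_G(w_0).$$
*No smaller constant works for all affine problems of dimension at most $n$.*

*Proof.* For $M\ge0$, the cone $\Omega=\{u:\|u^+\|>M\|u^-\|\}$ is open and satisfies $\Omega+C=\Omega$. Thus $(R_n)$ says that no $n+1$ elements of $\Omega$ have sum zero.

If $\sum_{i=0}^nu_i=0$, then at almost every point at most $n$ terms are negative. Hence
$$\sum_i(u_i^+)^p\le\Big(\sum_iu_i^+\Big)^p=\Big(\sum_iu_i^-\Big)^p\le n^{p-1}\sum_i(u_i^-)^p.$$
Integration proves $(R_n)$ for $M=n^{1-1/p}$.

For smaller $M$, take disjoint positive unit vectors $f_0,\dots,f_n$. The vectors $nf_i-\sum_{j\ne i}f_j$ belong to $\Omega$ and have sum zero. Theorem 3.4(c) gives both assertions. □

### 4.3 Banach function spaces

Let $\mu$ be a semifinite measure. By a *Banach function space* we mean a Banach lattice $Z$ that is an order ideal in $L^0(\mu)$, and on which $\nu_R(z)=\int_Rz\,d\mu$ defines a continuous functional whenever $\mu(R)<\infty$.

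**Theorem 4.3.** *Let $Z$ be such a space and let $C=Z_+$. The following are equivalent:*

(i) *each $z\in Z$ vanishes almost everywhere outside some $\sigma$-finite set;*

(ii) *$C$ is locally based;*

(iii) *every problem satisfying (A1)–(A3) has a Benson properly efficient solution;*

(iv) *every problem satisfying (A1)–(A3) has an efficient solution;*

(v) *every problem satisfying (A1) and (A2), with $\Phi(w,\cdot)$ and $\Psi(w,\cdot)$ both $C$-convex, has a Benson properly efficient solution.*

*Proof.* Assume (i), and let $Z_0$ be a separable subspace. A dense sequence in $Z_0$ vanishes outside a set $\bigcup_kR_k$ with all $\mu(R_k)<\infty$. Choose $\theta_k>0$ so that $\nu_0=\sum_k\theta_k\nu_{R_k}$ converges in $Z^*$. If $c\in C\setminus\{0\}$ and $\nu_0(c)=0$, then $c$ vanishes almost everywhere on $\bigcup_kR_k$. Semifiniteness gives a set $R\subseteq\{c>0\}\setminus\bigcup_kR_k$ of finite positive measure. Then $\nu_R\in C^*\cap Z_0^\perp$ and $\nu_R(c)>0$. This proves (ii).

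By Theorem 3.9, (ii) implies (iii). Clearly (iii) implies (iv) and (v).

Suppose that (i) fails for $z$, and put $e=|z|$. Take a maximal family of sets $R_\gamma\subseteq\{e>0\}$ of finite positive measure with pairwise null intersections. If this family were countable, semifiniteness and maximality would force $e$ to vanish almost everywhere outside its union. So it is uncountable. Theorem 3.10, with $c_\gamma=e\mathbf 1_{R_\gamma}$, shows that (iv) and (v) both fail. □

These properties therefore hold in $L^p(\mu)$ for $1\le p<\infty$. This includes $\ell^p(\Gamma)$ with $1<p<\infty$ and $\Gamma$ uncountable, whose positive cone has no base. In $L^\infty(\mu)$ they hold exactly when $\mu$ is $\sigma$-finite.
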